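# How hard can a single monotone function be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-decreasing function $f:[0,1]\to[0,1]$ can be approximated in $L^p$ norm with error of order $1/n$ from $n$ adaptive evaluations, and this is optimal in the worst case. The worst function, however, changes with $n$. We determine which errors one fixed function can force at all large budgets. A non-increasing sequence $(\phi_n)$ can be forced on every adaptive, possibly randomized, method if and only if $\sum_n n^{q-1}\phi_n^q<\infty$, where $q=\max\{2,p\}$. The GreedyBox algorithm of Gaillard, Gerchinovitz and de Montbrun meets this limit without modification. We also answer their question of whether a single piecewise-$C^2$ function can force GreedyBox's rate $\epsilon^{-3/4}$ in $L^1$. None can, and $\epsilon^{-3/4}\log^{-\gamma}(1/\epsilon)$ can be forced exactly when $\gamma>1/2$. This follows from a second series test, valid for every $p$ and every integer order of smoothness $r\ge2$. A third test covers randomized integration.

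## 1 Introduction

Let $f:[0,1]\to[0,1]$ be an unknown non-decreasing function that can be evaluated at points of our choice, and let $p\ge1$. How fast can the $L^p$ error of an estimate of $f$ decrease with the number $n$ of evaluations? The worst-case answer is $1/n$, but the functions that prove it are built after $n$ is fixed. In this paper the function is fixed first.

Our starting point is the study of GreedyBox by Gaillard, Gerchinovitz and de Montbrun [7]. They show that its stopping time is optimal for every $f$ up to logarithmic factors, and that its actual error can be much smaller than the error it certifies. For $p=1$ and piecewise-$C^2$ functions, they prove that $\tilde{\mathcal O}(\epsilon^{-3/4})$ rounds give an actual error of at most $\epsilon$. They match this with a function that depends on $\epsilon$, and ask whether one function can serve for all $\epsilon$ [7, Section 4.2]. We answer this question, as well as its analogue for the bound $1/n$ and arbitrary algorithms.

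**Online protocol.** An *algorithm with budget $n$* evaluates $f$ at no more than $n$ points and returns an estimate. The points and the estimate are measurable functions of the past observations and of an independent random seed. A *method* is a sequence $(A_n)$ of algorithms in which $A_n$ has budget $n$. No relation between the different $A_n$ is required.

**Goal: lower bounds that hold at all budgets.** A *profile* is a positive non-increasing sequence $\phi=(\phi_n)_{n\ge1}$. We call it *unavoidable* if for every method there is a non-decreasing $f:[0,1]\to[0,1]$ such that, almost surely,
$$\|A_n(f)-f\|_p>\phi_n\qquad\text{for all sufficiently large }n .$$
We want to describe all unavoidable profiles.

**Main intuitions and informal presentation of the results.** Take $p=1$. Between two evaluated points, the graph of $f$ lies in a box of width $w$ and height $h$. Give this box the potential $\sqrt{wh}$. If bisection produces the heights $(1\pm\beta)h/2$, a fraction of order $\beta^2$ of the potential is lost. The imbalances $\beta$ also govern the error of linear interpolation.

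To force an error $\lambda/n$, the function needs about $n$ boxes of potential $1/n$ and imbalance $\lambda$. This costs $\lambda^2$. The costs at $n=2,4,8,\dots$ add up, while the initial potential is at most $1$. Conversely, a function whose slope is a martingale can distribute this allowance over the scales in any way. When $p>2$, it is cheaper to fully unbalance a fraction $\lambda^p$ of the boxes, which explains the exponent $\max\{2,p\}$.

### 1.1 Contributions and outline of the paper

Set $q=\max\{2,p\}$. Our main result is that
$$\phi\text{ is unavoidable}\quad\Longleftrightarrow\quad\sum_{n\ge1}n^{q-1}\phi_n^q<\infty .\tag{1}$$

- In Section 2 we construct, for each profile with a convergent series, one random function that defeats every method (Theorem 1).
- In Section 3 we show that the errors of GreedyBox make the series converge for every $f$ (Theorem 2). The gain over $1/n$ can also be certified with high probability (Proposition 3).
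- In Section 4 we prove series tests for randomized integration (Theorem 4) and for GreedyBox on piecewise-$C^r$ functions (Theorem 5). The latter answers the question of [7].

The table lists the three tests and what they give for $\phi_n=n^{-s}\log^{-\gamma}n$. In the last row, the lower bound holds with probability tending to one rather than almost surely.

| Problem | Series that must converge | Critical $s$ | Range of $\gamma$ |
|---|---|---|---|
| Monotone $f$, all methods | $\sum n^{q-1}\phi_n^q$ | $1$ | $\gamma>1/q$ |
| Monotone piecewise-$C^r$ $f$, GreedyBox | $\sum n^{p}\phi_n^{p+1/r}$ | $\frac{r(p+1)}{rp+1}$ | $\gamma>\frac r{rp+1}$ |
| Integral of monotone $f$, all methods | $\sum n^2\phi_n^2$ | $3/2$ | $\gamma>1/2$ |

### 1.2 Important definitions and notation

Norms refer to the Lebesgue measure. Other measures are discussed in Section 3.1. The positive constants $c,C$ may change from line to line. They depend only on $p$, and on $r$ when it is present, unless a subscript indicates otherwise.

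**Dyadic intervals.** Dyadic intervals are closed subintervals of $[0,1]$. Such an interval $I=[x,y]$ has two children $I'$ and $I''$, its left and right halves. We write
$$w_I=y-x,\qquad h_I=f(y)-f(x),\qquad a_I=w_Ih_I^p,\qquad \Phi_I=a_I^{1/(p+1)} .$$
We call $a_I$ the *area* of $I$; it is the $p$-th power of the generalized area of [7]. A child has at most half the area of its parent. The set of dyadic intervals of length $8^{-k}$ is denoted by $\mathcal D_k$.

A *dyadic partition* is obtained from $\{[0,1]\}$ by finitely many bisections. If $\hat f$ interpolates $f$ linearly on each member $I$ of such a partition, then $|f-\hat f|\le h_I$ on $I$, and so $\int_I|f-\hat f|^p\le a_I$.

**Sequences.** A positive sequence $(b_k)$ is *tame* if $2^{-1/2}\le b_{k+1}/b_k\le2^{1/2}$ for all $k$.

**Lemma 1.** *(a) Let $u\ge1$ and $v\ge0$. If a profile $\phi$ satisfies $\sum n^v\phi_n^u<\infty$, then so does some profile $\psi$ with $\psi_n/\phi_n\to\infty$.*

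*(b) Every summable non-negative sequence is dominated by a summable tame sequence.*

*Proof.* (a) By dominated convergence there are $n_1<n_2<\cdots$ with $\sum_n n^v\phi_{\max\{n,n_i\}}^u\le2^{-iu}$. Put $\psi_n=\sum_i\phi_{\max\{n,n_i\}}$. Its series converges by Minkowski's inequality, and $\psi_n\ge i\phi_n$ for $n\ge n_i$.

(b) Given $(x_k)$, take $b_k=\sum_{j\ge1}2^{-|k-j|/2}(x_j+2^{-j})$. ∎

### 1.3 Related works

Kiefer [12] showed that adaption does not improve the worst-case error of deterministic integration of monotone functions. Novak [14] obtained the order $n^{-3/2}$ by combining adaption with randomization, and proposed the splitting rule behind GreedyBox. The function-dependent lower bounds of [7] concern the time needed to certify an accuracy, and do not bound the actual error from below. Baran, Demaine and Katz [3] proved function-dependent bounds for Lipschitz integration. The idea of certifying an estimate by random checks, used in Proposition 3, is present in their work.

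Errors on a fixed input are the subject of the asymptotic setting of information-based complexity [16, Chapter 10]. See also Lipow and Stenger [13] for quadrature, and Antos and Lugosi [1] for learning. Lower bounds of this kind usually hold along a subsequence of budgets, whereas the series in (1) arises from requiring all large budgets. Plaskota and Wasilkowski [15] showed that adaption can be much more effective in the asymptotic setting than in the worst case for functions with finitely many singularities. Our lower bound uses Bakhvalov's averaging principle [2].

Lemma 2 below is a case of the partition estimate of Birman and Solomyak [4]. Kesseböhmer and Niemann [11] determine the growth exponent of such partitions, which describes the size of the boxes but not the error inside them. Lemma 3 is an analogue of the square-sum estimate in Jones's traveling salesman theorem [9], with length replaced by a Hellinger sum as in Kakutani [10]. The exponent $\max\{2,p\}$ is familiar from sharp Jackson inequalities for linear approximation (see [6]). To our knowledge, none of the three tests was known before.

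## 2 Lower bound

In this section we prove that every profile with a convergent series is unavoidable, even among Lipschitz functions.

**Theorem 1.** *Let $\phi$ be a profile with $\sum n^{q-1}\phi_n^q<\infty$. There are a random non-decreasing $1$-Lipschitz function $F:[0,1]\to[0,1]$ and constants $c_\phi,n_\phi>0$ such that every algorithm $A$ with budget $n\ge n_\phi$ satisfies*
$$\mathbb P\big(\|A(F)-F\|_p\le\phi_n\big)\le2\exp(-c_\phi n^{5/6}).$$

By the Borel–Cantelli lemma, any method almost surely has error above $\phi_n$ on $F$ for all large $n$. By Fubini's theorem, almost every realization of $F$ is then a fixed function with this property. The same function can serve for countably many methods, even if they know $\phi$ and the law of $F$.

*Proof.* *Step 1. Parameters.* Let $k(n)$ be the least $k$ with $8^k\ge4n$, and take $\psi$ from Lemma 1(a). The numbers $\max_{n:k(n)=k}(8^k\psi_n)^q$ are summable, by Cauchy condensation. Lemma 1(b) and a rescaling give a tame sequence with
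$$\sum_{k\ge1}b_k\le\frac1{64},\qquad \frac{8^{-k(n)}\,b_{k(n)}^{1/q}}{\phi_n}\to\infty .\tag{2}$$
Set $(\lambda_k,\rho_k)=(\sqrt{b_k},1)$ if $p\le2$, and $(\lambda_k,\rho_k)=(1/4,b_k)$ if $p>2$. In both cases
$$\lambda_k\le\tfrac14,\quad \lambda_{k+1}\le\sqrt2\,\lambda_k,\quad \lambda_k^2\rho_k\le b_k,\quad \lambda_k\rho_k^{1/p}\ge\tfrac14b_k^{1/q},\quad \rho_k\ge c_\phi2^{-k/2}.\tag{3}$$

*Step 2. Construction.* For $k\ge1$ and $I\in\mathcal D_k$, draw independent variables $Z_I$, equal to $1$ and to $-1$ with probability $\rho_k/2$ each, and to $0$ otherwise. Let $\Lambda_I$ be the tent function supported on $I$, with slope $1$ on $I'$ and $-1$ on $I''$. Its integral is $w_I^2/4$.

We define step functions $g_k$, constant on the interior of each $I\in\mathcal D_k$, starting from $g_1=1/2$. Call $I\in\mathcal D_k$ *active* if $|g_k-1/2|<1/4$ on its interior, and put
$$g_{k+1}=g_k+\lambda_k\sum_{I\in\mathcal D_k\text{ active}}Z_I\Lambda_I' .$$
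All the $g_k$ take values in $[0,1]$. Hence
$$F(x)=\lim_k\int_0^xg_k=\frac x2+\sum_{k\ge1}\lambda_k\sum_{I\in\mathcal D_k\text{ active}}Z_I\Lambda_I(x)$$
is non-decreasing, $1$-Lipschitz and $[0,1]$-valued. An inactive interval contains no active interval.

By (2), (3) and Markov's inequality, the event
$$\mathcal E=\Big\{\sum_k\lambda_k^2\,8^{-k}\sum_{I\in\mathcal D_k}Z_I^2\le\frac1{32}\Big\}$$
has probability at least $1/2$. The Haar functions $\Lambda_I'$ are orthogonal, so on $\mathcal E$ we have $\|g_k-1/2\|_2^2\le1/32$ for all $k$. Thus, on $\mathcal E$, at least half of every $\mathcal D_k$ is active.

The function in the theorem is $F$ conditioned on $\mathcal E$. We keep the unconditioned law until the end of the proof.

*Step 3. What the algorithm sees.* Fix an algorithm with budget $n$ and its seed. Write $k=k(n)$ and $w=8^{-k}$. For $I\in\mathcal D_k$, let $W_I=(Z_J)_{J\subseteq I}$. The restriction of $F$ to $I$ is determined by $W_I$ and the variables of generations below $k$.

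Reveal all variables of generations below $k$. Whenever the algorithm evaluates $F$ at a point, reveal $W_I$ for the leftmost $I\in\mathcal D_k$ containing that point. Let $\mathcal H$ be the $\sigma$-field of everything revealed. The output $\hat f$ is $\mathcal H$-measurable. By induction on the number of evaluations, conditionally on $\mathcal H$ the unrevealed $W_I$ are independent and have their original laws.

Let $U$ be the set of active $I\in\mathcal D_k$ with $W_I$ unrevealed. It is $\mathcal H$-measurable, and on $\mathcal E$ we have $|U|\ge8^k/2-n\ge8^k/4$. For $I\in U$,
$$\int_IF=m_I+\frac{\lambda_kw^2}4\,Y_I,\qquad |Y_I-Z_I|\le\sum_{i\ge1}\frac{\lambda_{k+i}}{\lambda_k}8^{-i}<\frac12 .\tag{4}$$
Here $m_I$, the contribution of $x/2$ and of the generations below $k$, is $\mathcal H$-measurable. The $Y_I$ are conditionally independent.

*Step 4. The error.* Condition on $\mathcal H$ and suppose that $|U|\ge8^k/4$. For $I\in U$, write $\int_I\hat f=m_I+\lambda_kw^2y_I/4$. Say that $I$ is *missed* if $y_I\le0$ and $Z_I=1$, or if $y_I>0$ and $Z_I=-1$. In that case $|Y_I-y_I|\ge1/2$, and Jensen's inequality gives
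$$\int_I|F-\hat f|^p\ge w\,(\lambda_kw/8)^p .$$

The number of missed intervals is binomial with parameters $|U|$ and $\rho_k/2$. By Chernoff's bound, it is at least $8^k\rho_k/16$ except with probability $\exp(-8^k\rho_k/64)$. When it is that large, (2) and (3) yield
$$\|F-\hat f\|_p\ge\Big(\frac{\rho_k}{16}\Big)^{1/p}\frac{\lambda_kw}8\ge2^{-9}\,8^{-k}b_k^{1/q}>\phi_n$$
for $n\ge n_\phi$. Finally, $8^k\rho_k\ge c_\phi n^{5/6}$ by (3), and conditioning on $\mathcal E$ costs a factor of at most $2$. ∎

## 3 Upper bound

In this section we show that Theorem 1 cannot be extended to any other profile.

### 3.1 Algorithm and main result

We run GreedyBox [7, Algorithm 1] without its stopping rule. It starts from $\mathcal P_1=\{[0,1]\}$. In round $t$ it bisects a member of $\mathcal P_t$ of largest area, which gives $\mathcal P_{t+1}$. All our results hold however ties are broken.

The estimate $\hat f_t$ is the linear interpolant on $\mathcal P_t$, and it uses $t+1$ evaluations. We write
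$$e_t=\|\hat f_t-f\|_p,\qquad \bar e_t=\sup_{s\ge t}e_s,\qquad T(f,\epsilon)=\min\{t:\bar e_t\le\epsilon\}.$$

**Theorem 2.** *For every non-decreasing $f:[0,1]\to[0,1]$, GreedyBox satisfies*
$$\sum_{t\ge1}t^{q-1}\,\bar e_t^{\,q}\le C\qquad\text{and}\qquad\int_0^1\big(\epsilon\,T(f,\epsilon)\big)^q\,\frac{d\epsilon}\epsilon\le C .$$

Together with Theorem 1, this proves (1). Three remarks precede the proof.

*A logarithmic gain on every function.* By condensation, $\sum_j(2^j\bar e_{2^j})^q\le C$. Hence $e_t=o(1/t)$ for each $f$. Moreover, for all $f$ and $J$, at least half of the indices $j\in\{1,\dots,J\}$ satisfy $\bar e_{2^j}\le C\,2^{-j}J^{-1/q}$. Exceptional scales cannot be excluded, since Theorem 1 allows $n\phi_n$ to tend to zero arbitrarily slowly along a sparse sequence.

*Adaption helps even for $p=1$.* Consider a deterministic non-adaptive method and the functions $\mathbf 1_{[\theta,1]}$. Ignoring finitely many $\theta$, the algorithm $A_n$ has at most $n+1$ outputs. Two of these functions within distance $\eta$ of the same output have $|\theta-\theta'|\le(2\eta)^p$. So the error exceeds $\frac12(2n+2)^{-1/p}$ on a set of $\theta$ of measure at least $1/2$. By Fatou's lemma, some fixed $\theta$ has this error on a set of budgets of upper density at least $1/2$, and its series diverges.

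*Other measures.* The equivalence (1) holds in $L^p(\mu)$ for every atomless probability measure $\mu$ on $[0,1]$. Let $M$ and $Q$ be its distribution and quantile functions. For the lower bound, use $F\circ M$. For the upper bound, run GreedyBox on $f\circ Q$ and compose the estimate with $M$.

### 3.2 Proof of Theorem 2

We need two lemmas. The first controls the largest area $\delta_t=\max_{I\in\mathcal P_t}a_I$. This quantity is non-increasing, so every interval bisected in rounds $1,\dots,t$ has area at least $\delta_t$.

**Lemma 2.** *For all $t\ge1$, we have $\delta_t\le(C/t)^{p+1}$.*

*Proof.* We may assume $\delta_t=s^{p+1}$ with $s>0$. The heights of the dyadic intervals of length $w$ sum to at most $1$. The number of these intervals with area at least $\delta_t$ is therefore at most
$$\min\{1/w,\,(w/\delta_t)^{1/p}\}=s^{-1}\min\{s/w,\,(w/s)^{1/p}\}.$$
Summing over the dyadic lengths $w$ gives $t\le C/s$. ∎

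The second lemma bounds the imbalances $\beta_I=(h_{I'}-h_{I''})/h_I\in[-1,1]$, where $\beta_I=0$ if $h_I=0$. For $u\ge1$ and $s>0$, define the following sum over dyadic intervals:
$$B_u(s)=\sum_{I:\,0<\Phi_I\le s}\Phi_I^{u+1}\beta_I^2 .$$

**Lemma 3.** *Every dyadic partition $\mathcal P$ satisfies $\sum_{I\in\mathcal P}\Phi_I\le1$. Moreover,*
$$\sum_{I\text{ dyadic}}\Phi_I\beta_I^2\le\frac{2(p+1)^2}p\qquad\text{and}\qquad\sum_{t\ge1}t^{u-1}B_u(s/t)\le Cs^u .$$

*Proof.* Let $\theta=p/(p+1)$. The coefficients $\binom\theta{2i}$ are negative for $i\ge1$, so
$$\Phi_{I'}+\Phi_{I''}=\Phi_I\,\frac{(1+\beta_I)^\theta+(1-\beta_I)^\theta}2\le\Phi_I\Big(1-\frac{\theta(1-\theta)}2\beta_I^2\Big).$$
Since $\Phi_{[0,1]}\le1$, the first two claims follow by telescoping. For the third, exchange the sums and use $\sum_{t\le s/\Phi_I}t^{u-1}\le(s/\Phi_I)^u$. ∎

*Proof of Theorem 2.* Let $\mathcal P_{t,k}$ be obtained by cutting each member of $\mathcal P_t$ into $2^k$ equal parts, and let $\hat f_{t,k}$ be the corresponding interpolant. Then $\hat f_{t,0}=\hat f_t$ and $\|\hat f_{t,k}-f\|_p^p\le2^{-k}$.

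On $I\in\mathcal P_{t,k}$, the difference $\hat f_{t,k+1}-\hat f_{t,k}$ is a tent of height $\beta_Ih_I/2$. By Lemma 2,
$$\Phi_I\le s_k/t\quad\text{for }I\in\mathcal P_{t,k},\qquad\text{where }s_k=C\,2^{-k/(p+1)}.\tag{5}$$
The weights $\Phi_I$ sum to at most $1$ over $\mathcal P_{t,k}$, and $q\ge p$. Hölder's inequality therefore gives
$$\|\hat f_{t,k+1}-\hat f_{t,k}\|_p\le\Big(\sum_{I\in\mathcal P_{t,k}}\Phi_I\,|\Phi_I\beta_I|^p\Big)^{1/p}\le\Big(\sum_{I\in\mathcal P_{t,k}}\Phi_I\,|\Phi_I\beta_I|^q\Big)^{1/q}\le B_q(s_k/t)^{1/q}.$$
The last step uses (5) and $|\beta_I|^q\le\beta_I^2$.

The right-hand side is non-increasing in $t$, so $\bar e_t\le\sum_{k\ge0}B_q(s_k/t)^{1/q}$. By Minkowski's inequality and Lemma 3,
$$\Big(\sum_tt^{q-1}\bar e_t^{\,q}\Big)^{1/q}\le\sum_{k\ge0}\Big(\sum_tt^{q-1}B_q(s_k/t)\Big)^{1/q}\le C\sum_{k\ge0}s_k\le C .$$
For the integral, multiply the inequality $(T(f,\epsilon)-1)^q\le q\sum_tt^{q-1}\mathbf 1_{\{\bar e_t>\epsilon\}}$ by $\epsilon^{q-1}$ and integrate. ∎

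### 3.3 Certifying the gain

The time $T(f,\epsilon)$ is not observable. By [7, Theorem 1], a deterministic algorithm with a guaranteed error needs order $1/\epsilon$ evaluations already on $f(x)=x$. This obstacle disappears if a small probability of failure is allowed.

**Proposition 3.** *Let $\epsilon,\eta\in(0,1)$. There is a randomized algorithm which, for every non-decreasing $f:[0,1]\to[0,1]$, with probability at least $1-\eta$, returns an estimate with $L^p$ error at most $\epsilon$ after at most*
$$2\,T(f,\epsilon/4)+C\epsilon^{-p/(p+1)}\ln(2/\eta)$$
*evaluations.*

This bound is $o(1/\epsilon)$ for each $f$. It satisfies the integral estimate of Theorem 2 even for $\eta=\epsilon$.

*Proof.* At stage $i=0,1,\dots$, run GreedyBox up to round $t=2^i\lceil\epsilon^{-p/(p+1)}\rceil$ and compute $\xi=\sum_{I\in\mathcal P_t}a_I$. If $\xi\le\epsilon^p$, return $\hat f_t$.

Otherwise put $u=\epsilon^p/\xi<1$. Draw $m=\lceil12u^{-1}\ln(2^{i+1}/\eta)\rceil$ independent points from the density equal to $h_I^p/\xi$ on each $I\in\mathcal P_t$. At a point $X\in I$, record $|f(X)-\hat f_t(X)|^p/h_I^p$. These values lie in $[0,1]$ and have mean $e_t^p/\xi$. Return $\hat f_t$ if their average is at most $u/2$, and go to the next stage otherwise.

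By Chernoff's bounds, stage $i$ accepts when $e_t>\epsilon$, or rejects when $e_t\le\epsilon/4$, with probability at most $e^{-mu/12}\le\eta2^{-i-1}$. Outside these events, the output is correct and the algorithm stops by the first stage with $t\ge T(f,\epsilon/4)$.

Lemma 2 gives $1/u\le C(t\epsilon)^{-p}\le C2^{-i}\epsilon^{-p/(p+1)}$. The checks thus use at most $C\epsilon^{-p/(p+1)}\ln(2/\eta)$ evaluations in total. ∎

## 4 Series tests for special cases

### 4.1 Side problem: integral estimation

Let $p=1$. Stochastic GreedyBox [7, Algorithm 2] samples an independent uniform point $X_I$ in each $I\in\mathcal P_t$. On $f(x)=x$, its root mean square error is of order $t^{-3/2}$ at every round. We add $\hat f_t$ as a control variate:
$$\hat S_t=\int_0^1\hat f_t+\sum_{I\in\mathcal P_t}w_I\,(f-\hat f_t)(X_I).$$
This estimator is unbiased and uses $2t+1$ evaluations.

**Theorem 4.** *(i) For every non-decreasing $f:[0,1]\to[0,1]$,*
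$$\sum_{t\ge1}t^2\,\mathbb E\Big[\Big(\hat S_t-\int_0^1f\Big)^2\Big]\le C.$$

*(ii) For every profile with $\sum n^2\phi_n^2<\infty$, there is a random non-decreasing $F:[0,1]\to[0,1]$ such that every method satisfies $\mathbb P\big(|A_n(F)-\int_0^1F|>\phi_n\big)\to1$.*

*Proof.* (i) The variance is at most $\|f-\hat f_t\|_*^2$, where $\|g\|_*^2=\sum_{I\in\mathcal P_t}w_I\int_Ig^2$. The interpolants $\hat f_{t,k}$ converge to $f$ in this norm. By (5),
$$\|\hat f_{t,k+1}-\hat f_{t,k}\|_*^2\le2^k\sum_{J\in\mathcal P_{t,k}}w_J^2h_J^2\beta_J^2\le2^kB_3(s_k/t).$$
By Minkowski's inequality and Lemma 3, the square root of the series is at most $C\sum_k2^{k/2}s_k^{3/2}\le C\sum_k2^{-k/4}$.

(ii) As in Step 1 of the proof of Theorem 1, choose a tame $(b_k)$ with $\sum b_k\le1/64$ and $8^{-3k(n)/2}\sqrt{b_{k(n)}}/\phi_n\to\infty$. Repeat Steps 2 and 3 with $\lambda_k=\sqrt{b_k}$ and $\rho_k=1$.

Outside the intervals of $U$, the function $F$ is $\mathcal H$-measurable. By (4), the error thus equals $\frac14\lambda_kw^2\,|\sum_{I\in U}Y_I-y|$ for some $\mathcal H$-measurable $y$. Also by (4), $|Y_I|\le3/2$ and the conditional variance of $Y_I$ is at least $1/4$. When $|U|\ge8^k/4$, the Berry–Esseen theorem for independent summands bounds the conditional probability of an error at most $\phi_n$ by
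$$C\Big(\frac{\phi_n}{\lambda_k8^{-3k/2}}+8^{-k/2}\Big),$$
which tends to zero. Conditioning on $\mathcal E$ at most doubles this bound. ∎

### 4.2 GreedyBox on piecewise-regular functions

We now turn to the question of [7]. Say that $f$ is *piecewise-$C^r$* if there is a finite set $\Sigma\supseteq\{0,1\}$ such that the restriction of $f$ to each component of $[0,1]\setminus\Sigma$ has a $C^r$ extension to its closure.

**Theorem 5.** *Let $p\ge1$ and let $r\ge2$ be an integer.*

*(i) For every non-decreasing piecewise-$C^r$ function $f:[0,1]\to[0,1]$, GreedyBox satisfies $\sum_tt^p\,\bar e_t^{\,p+1/r}<\infty$.*

*(ii) For every profile with $\sum_tt^p\phi_t^{p+1/r}<\infty$, there is a non-decreasing $C^r$ function $f:[0,1]\to[0,1]$, with its first $r$ derivatives bounded by $1$, on which GreedyBox has $e_t>\phi_t$ for all large $t$.*

The two parts are proved in Appendices A and B.

*The rate $\epsilon^{-3/4}$.* For $p=1$ and $r=2$, the series is $\sum t\,\phi_t^{3/2}$. Every piecewise-$C^2$ function thus has $T(f,\epsilon)=o(\epsilon^{-3/4})$. A single such function can have $T(f,\epsilon)\ge\epsilon^{-3/4}\log^{-\gamma}(1/\epsilon)$ for all small $\epsilon$ if and only if $\gamma>1/2$.

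*No singularity is needed.* It is noted in [7, Section 5] that no lower bound of order $\epsilon^{-3/4}$ was available for $C^2$ functions without singularities. Part (ii) shows that the exponent $3/4$ persists for them. More generally, the exponent $r(p+1)/(rp+1)$ is always below $2$. No finite order of smoothness therefore guarantees GreedyBox the rate $t^{-2}$ of the trapezoidal rule.

## 5 Conclusion and future works

We characterized the errors that one monotone function can force at all large budgets. On any fixed function, GreedyBox improves on the minimax rate by a logarithmic factor at most scales, and no method improves on its series test. For piecewise-regular functions, the exponents $\alpha\le1/2$ of [7, Theorem 5] lead to a power of $\epsilon$ that one $C^2$ function already attains, up to a logarithmic correction that cannot be removed.

Two questions remain. We do not know the corresponding test for monotone functions of several variables. We also do not know which profiles can be forced in the integration problem almost surely, rather than with probability tending to one.

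## Appendix A Proof of Theorem 5(i)

Put $G=(f')^{1/(r-1)}$ outside $\Sigma$ and $G=0$ on $\Sigma$. This function has bounded variation. For $r=2$ this only requires $f'$ to be Lipschitz on each piece, so the functions of [7, Theorem 5] are covered as well.

For $r\ge3$ we use a result of Colombini, Jannelli and Spagnolo [5], in the form stated in [8, Theorem A]: *if $g$ has bounded derivatives up to order $k\ge1$ on a bounded open interval and $g^{(k)}$ is Lipschitz, then $|g|^{1/(k+1)}$ is absolutely continuous with integrable derivative.* We apply it to $g=f'$ on each piece, with $k=r-2$.

Multiplying $f$ by a positive constant does not change the possible runs of GreedyBox, so we may assume $G\le1$. For a dyadic interval $I$, let $M_I=\sup_IG$ and $\tilde h_I=\int_IG^{r-1}$. If $I$ avoids $\Sigma$, then $\tilde h_I=h_I$. We say that:

- $I$ has *class* $m\ge0$ if $2^{-m-1}<M_I\le2^{-m}$;
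- $I$ is *rough* if $\inf_IG<M_I/2$.

The parent of a rough interval is rough.

Let $G_m$ be $G$ clipped to $[2^{-m-2},2^{-m+1}]$, and let $V_m$ be its total variation. Let $\ell_m$ be the measure of $\{2^{-m-2}<G\le2^{-m}\}$. Then
$$\sum_mV_m\le3\operatorname{Var}(G)<\infty,\qquad\sum_m\ell_m\le2 .\tag{6}$$

The next lemma bounds the heights of rough intervals by one sequence, for all partitions at once.

**Lemma 4.** *There is a non-increasing summable sequence $v_1,v_2,\dots\ge0$ such that, for every $N\ge0$, every dyadic partition has at most $N$ rough members with $\tilde h_I>v_{N+1}^r$.*

*Proof.* We may assume that $[0,1]$ is rough. Fix $D\ge1$, and let $\mathcal Q$ be the partition obtained by bisecting all rough intervals longer than $2^{-D}$. We first show that
$$\sum_{J\in\mathcal Q}\tilde h_J^{1/r}\le1+C\sum_mV_m .\tag{7}$$

Members with $M_J=0$ contribute nothing. A member of class $m$ has $\tilde h_J\le w_J2^{-m(r-1)}$. If $w_J>2^{-m}$, it contributes at most $w_J$, and these terms sum to at most $1$.

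The parent $P$ of a member of class $m$ is rough. It satisfies $M_P>2^{-m-1}$ and $\inf_PG\le\min\{M_P/2,2^{-m}\}$. So $G_m$ oscillates by at least $2^{-m-2}$ on $P$. Hence $\mathcal Q$ has at most $2^{m+3}V_m$ members of class $m$ of each length. Those of length at most $2^{-m}$ contribute at most
$$2^{m+3}V_m\sum_{i\ge m}\big(2^{-i}2^{-m(r-1)}\big)^{1/r}\le CV_m .$$
This proves (7).

For each rough interval, call *light* the child with the smaller $\tilde h$, choosing one in case of a tie. For $0\le x\le y$, concavity gives
$$x^{1/r}+y^{1/r}-(x+y)^{1/r}\ge(2-2^{1/r})\,x^{1/r}.$$
Sum this inequality over the bisections that produce $\mathcal Q$, use (7), and let $D\to\infty$. We obtain $\sum_{L\in\mathcal L}\tilde h_L^{1/r}<\infty$, where $\mathcal L$ consists of $[0,1]$ and all light children. Let $(v_i)$ be the non-increasing rearrangement of these terms, completed by zeros if necessary.

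Map each rough $I$ to the smallest $L\in\mathcal L$ containing it. Then $\tilde h_I\le\tilde h_L$. The path from $L$ down to $I$ never enters a light child, so two intervals with the same image are nested. The map is therefore injective on the rough members of a partition, and the lemma follows. ∎

*Proof of Theorem 5(i).* Suppose that $\delta_t\le\delta$. Set $z=\delta^{1/(rp+1)}$ and $\kappa=p(r-1)/(p+1)$. We split $e_t^p$ according to three types of members of $\mathcal P_t$.

*Members that meet $\Sigma$.* These contribute at most $2|\Sigma|\delta$.

*Other rough members.* Let $N=N(\delta)$ be the number of indices $i$ with $v_i^{rp}\ge i\delta$. These indices are $1,\dots,N$. By Lemma 4, the contribution is at most $N\delta+v_{N+1}^{rp}\le(2N+1)\delta$.

*Remaining members.* Those with $M_I=0$ contribute nothing. On a member $I$ of class $m$ we have $2^{-m-2}<G\le2^{-m}$, and so
$$|f-\hat f_t|\le w_I\operatorname{osc}_If'\le Ch_I2^m\operatorname{osc}_IG_m .$$
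Since also $|f-\hat f_t|\le h_I$, the members of class $m$ contribute at most
$$C\delta2^mV_m=Cz^{rp}(2^mz)V_m .$$
On the other hand, $a_I\le\delta^{p/(p+1)}\Phi_I$ and $\Phi_I\le w_I2^{-m\kappa}$. They therefore also contribute at most
$$\delta^{p/(p+1)}2^{-m\kappa}\ell_m=z^{rp}(2^mz)^{-\kappa}\ell_m .$$

Altogether,
$$e_t^p\le C_f\big((1+N(\delta))\,\delta+z^{rp}R(z)\big),\qquad R(z)=\sum_m(V_m+\ell_m)\min\{2^mz,(2^mz)^{-\kappa}\}.$$
The same bound holds for $\bar e_t^{\,p}$, since $\delta_t$ is non-increasing. Raise it to the power $\omega=1+1/(rp)$ and use $z^{rp\omega}=\delta$:
$$\delta^{-1}\bar e_t^{\,p+1/r}\le C_f\Big(\delta^{1/(rp)}+N(\delta)^\omega\delta^{1/(rp)}+R(z)^\omega\Big).\tag{8}$$

By Lemma 2 we may take $t=2^j$ and $\delta=d_j:=(C2^{-j})^{p+1}$. We sum (8) over $j\ge0$. The first term gives a geometric series. The values $R(z)$ are summable by (6), because $z$ runs through a geometric sequence, and hence so are their powers. For the middle term, $N^\omega\le2\sum_{i\le N}i^{1/(rp)}$ gives
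$$\sum_jN(d_j)^\omega d_j^{1/(rp)}\le2\sum_i\ \sum_{j:\,id_j\le v_i^{rp}}(id_j)^{1/(rp)}\le C\sum_iv_i<\infty .$$
Thus $\sum_j2^{j(p+1)}\bar e_{2^j}^{\,p+1/r}<\infty$, which is the claim by condensation. ∎

## Appendix B Proof of Theorem 5(ii)

Take $\psi$ from Lemma 1(a). It suffices to build a non-negative, non-decreasing $C^r$ function with $\liminf e_t/\psi_t>0$. Multiplying it by a small constant then gives the required bounds on $f$ and its derivatives.

The function will be a sum of smooth steps. Each generation of steps is so narrow that GreedyBox treats them as jumps during the corresponding range of rounds.

*Step 1. Heights.* Let $x_k=8^k\sup\{\psi_t^{1/r}:t^{p+1}\psi_t^p\ge8^k\}$, with $\sup\emptyset=0$. Grouping the values of $t$ in blocks $[2^j,2^{j+1})$ gives
$$\sum_kx_k\le\sum_j\psi_{2^j}^{1/r}\sum_{k:\,8^k\le2^{(j+1)(p+1)}\psi_{2^j}^p}8^k\le C\sum_j2^{j(p+1)}\psi_{2^j}^{p+1/r}<\infty .$$
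Let $(b_k)$ be a summable tame majorant of $(x_k)$, and put $H_k=(8^{-k}b_k)^r$. Then
$$12^{-r}H_k\le H_{k+1}\le H_k/32,\tag{9}$$
$$t^{p+1}\psi_t^p\ge8^k\ \Longrightarrow\ \psi_t\le H_k .\tag{10}$$

*Step 2. Positions.* Choose a positive summable sequence $(u_k)$ with $b_k/u_k\to0$, and $k_0$ with $\sum_{k\ge k_0}u_k\le1/8$. If $J\in\mathcal D_k$ has left endpoint $y_J$, call $[y_J,y_J+u_k8^{-k}]$ its *foot*. For $k=k_0,k_0+1,\dots$, *select* each $J\in\mathcal D_k$ that is disjoint from the feet of all intervals selected in earlier generations.

A foot of generation $i<k$ meets at most $u_i8^{k-i}+2$ members of $\mathcal D_k$. The unselected fraction of $\mathcal D_k$ is thus at most
$$\sum_{k_0\le i<k}\big(u_i+2\cdot8^{i-k}\big)\le\frac18+\frac27<\frac12 .$$

*Step 3. The function.* Fix a non-decreasing $C^\infty$ function $\sigma$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
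$$f(x)=\sum_{k\ge k_0}\ \sum_{J\in\mathcal D_k\text{ selected}}H_k\,\sigma\Big(\frac{x-y_J}{u_k8^{-k}}\Big).$$
The series converges uniformly by (9). The derivatives of orders $1,\dots,r$ of a term of generation $k$ are supported in its foot and bounded by $C(b_k/u_k)^r$, which tends to zero. The feet are pairwise disjoint, so the differentiated series also converge uniformly. Thus $f$ is non-decreasing and of class $C^r$.

Let $J\in\mathcal D_k$ be selected. Its own term is the only one of generation at most $k$ that varies on $J$. The later generations increase by at most $\sum_{i\ge1}8^iH_{k+i}\le H_k/3$ on $J$. Hence
$$H_k\le h_J\le\tfrac43H_k .\tag{11}$$

*Step 4. The error of GreedyBox.* The numbers $\Delta_k=8^{-k}H_k^p$ decrease to zero, and $\Delta_{k+1}\ge c\Delta_k$ by (9). The areas $\delta_t$ are positive and tend to zero. For large $t$, define $k$ by $\Delta_{k+1}\le\delta_t<\Delta_k$, so that $k\to\infty$ with $t$.

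A selected $J\in\mathcal D_k$ has $a_J\ge\Delta_k>\delta_t$. It is contained in no member of $\mathcal P_t$, so it has already been bisected. Let $I\in\mathcal P_t$ have left endpoint $y_J$. The parent of $I$ lies in $J$ and has area at least $\delta_t$. By (11), $2w_I(4H_k/3)^p\ge c\Delta_k$, which gives $w_I\ge c8^{-k}$.

Since $u_k\to0$, for large $t$ the foot of $J$ lies in the first quarter of $I$. For $x$ in the second quarter of $I$, we then have
$$f(x)-f(y_J)\ge H_k,\qquad \hat f_t(x)-f(y_J)\le h_I/2\le\tfrac23H_k .$$
There are at least $8^k/2$ selected intervals in $\mathcal D_k$. Therefore
$$e_t\ge cH_k .\tag{12}$$

*Step 5. Comparison with the profile.* Let $\nu=\int_0^1(f')^{p/(p+1)}>0$. Hölder's inequality on each member of $\mathcal P_t$ gives
$$\nu\le\sum_{I\in\mathcal P_t}\Phi_I\le t\,\delta_t^{1/(p+1)} .$$
If $t^{p+1}\psi_t^p\ge8^k$, then $\psi_t\le H_k$ by (10). Otherwise,
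$$\psi_t^p<8^kt^{-(p+1)}\le\nu^{-(p+1)}8^k\delta_t<\nu^{-(p+1)}H_k^p .$$
In both cases (12) gives $e_t\ge c_f\psi_t$. ∎
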